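# A short complexity proof for the long-step interior-point method for single-facility location with mixed norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a weighted sum of distances to $m$ points of $[0,1]^n$, where the weights lie in $[c_{\min},1]$ with $c_{\min}>0$, and each distance is measured in its own $p$-norm, $1\le p<\infty$.

Chares and Glineur showed that a long-step path-following method, with fixed parameters and an explicit starting point, reaches accuracy $\epsilon\le 1/2$ in $\mathcal O\big(nm\log\frac{nm}{\epsilon c_{\min}}\big)$ Newton steps.

We give a simpler proof for the same method. One potential function counts all the steps together, so that no point of the central path is used and the initial centering needs no separate analysis. Every estimate, including the self-concordance of the barrier, is derived by elementary calculus.

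**Keywords:** single-facility location, power cone, long-step interior-point methods, self-concordance, amortized analysis.

## 1 Introduction

Interior-point methods minimize a linear function $\ell$ over a convex set by applying Newton's method to
$$f_\mu=\frac1\mu\,\ell+F,$$
where $F$ is a barrier for the set and $\mu>0$ is gradually reduced. A long-step method multiplies $\mu$ by a fixed factor and then takes as many Newton steps as are needed to recenter. Nesterov and Nemirovski [11] made such methods amenable to a general complexity analysis through the notion of self-concordance.

Chares and Glineur [4] designed a long-step method for the location problem with mixed norms and bounded its number of iterations [4, Theorem 4.1]. Their proof takes from the literature the self-concordance of $F$ and the decrease achieved by a damped Newton step. It then compares the iterates with the central path, that is, with the exact minimizers of $f_\mu$, in three places.

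- The final accuracy comes from a bound on the distance to the path [8] and a bound on the objective near the path [12].
- The length of each inner loop comes from a bound on $f_\mu-\min f_\mu$ just after an update of $\mu$ [12].
- The length of the first inner loop comes from a separate calculation, which involves the optimality conditions of an auxiliary problem.

We replace these comparisons by one observation. If $g^*$ is the optimal value, then
$$\frac{\ell-g^*}{\mu}+F$$
falls by a constant at each Newton step, and at each update of $\mu$ it rises by a fixed multiple of $(\ell-g^*)/\mu$. The estimate of the optimality gap, which is needed anyway to justify the stopping rule, therefore also pays for the updates. We prove that estimate in a few lines, on the segment joining the iterate to an arbitrary feasible point. The potential is bounded below because a product of four slacks is at most the fourth power of one of them.

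Sections 2 and 3 describe the problem and the method, and reprove the known properties of the barrier that we use. The complexity argument is Section 4. References serve for attribution only; no proof depends on them.

## 2 The location problem

### 2.1 Related previous work

Iterative methods for the Euclidean problem go back to Weiszfeld [14], whose procedure was extended to mixed norms by Brimberg, Love and Mladenović [2]. Xue and Ye [15] gave a polynomial interior-point method for sums of $p$-norms with a common exponent. The formulation in [4] rests on Nesterov's decomposition of a $p$-norm constraint into three-dimensional power cones, and on his barrier for these cones [10]. Barriers with smaller parameters, or for more general cones, were later obtained by Chares [3], Roy and Xiao [13], and Zhang, Fu and Dai [16]. We keep the barrier used in [4].

The textbook analyses of long-step methods bound each inner loop separately, by reference to the central path. Renegar [12, Section 2.4.3] does so for approximately centered points. Boyd and Vandenberghe [1, Section 11.5] give a short duality argument, which assumes exact centering and leaves out the first loop.

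Following one potential through a whole run is an old idea, present already in Karmarkar's work [7]. Recently, De Marchi, Malitsky and Taylor [5] telescoped a scaled gap plus a barrier-gradient term to analyze mirror descent. We claim no novelty for this device or for the individual inequalities below. Our contribution is the shorter route to the theorem of [4].

### 2.2 The problem and its conic formulation

Let $B_i\in[0,1]^n$, $c_i\in[c_{\min},1]$ and $p_i\in[1,\infty)$ for $i=1,\dots,m$, where $c_{\min}>0$. The problem is
$$g^*=\min_{x\in\mathbb R^n}g(x),\qquad g(x)=\sum_{i=1}^m c_i\|x-B_i\|_{p_i}.\tag{1}$$
Put $\alpha_i=1/p_i$. For $z=(x,y)\in\mathbb R^n\times\mathbb R^{mn}$ with $y>0$, write
$$t_i=\sum_{j=1}^n y_{ij},\qquad v_{ij}=x_j-B_{ij},\qquad G_{ij}=y_{ij}^{\alpha_i}\,t_i^{1-\alpha_i}.$$
The conic program of [4] has the objective and the strictly feasible set
$$\ell(z)=\sum_{i=1}^m c_it_i,\qquad D=\{z:\ y_{ij}>0,\ |v_{ij}|<G_{ij}\ \text{ for all } i,j\}.$$
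The set $D$ is open, and it is convex because weighted geometric means are concave. The link with (1) is
$$g(x)<\ell(z)\ \text{ for } z\in D,\qquad \inf_D\ell=g^*.\tag{2}$$
Indeed, $|v_{ij}|<G_{ij}$ means $|v_{ij}|^{p_i}t_i^{1-p_i}<y_{ij}$, and summing over $j$ gives $\|x-B_i\|_{p_i}<t_i$. Conversely, take any $x$ and any numbers $t_i>\|x-B_i\|_{p_i}$. Then $\sum_j|v_{ij}|^{p_i}t_i^{1-p_i}<t_i$, so we can choose $y_{ij}>|v_{ij}|^{p_i}t_i^{1-p_i}$ with $\sum_j y_{ij}=t_i$.

## 3 The path-following algorithm

### 3.1 The long-step scheme

Let $F$ be the barrier (3) below, let $\nu=4nm$, and let $f_\mu=\ell/\mu+F$. The local norm, the Newton direction and the Newton decrement at $z\in D$ are
$$\|h\|_z=\big(h^T\nabla^2F(z)h\big)^{1/2},\qquad n_\mu(z)=-\nabla^2F(z)^{-1}\nabla f_\mu(z),\qquad \delta_\mu(z)=\|n_\mu(z)\|_z.$$
The parameters are an accuracy $\epsilon>0$, a reduction factor $\theta\in(0,1)$ and a centering tolerance $\epsilon_c\in(0,1)$. (In [4], $\epsilon_c<1/4$.)

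1. Start with $\mu=1$ at the point $z^{(0)}$ given by $x_j=\frac12$ and $y_{ij}=1$.
2. While $\delta_\mu(z)>\epsilon_c$, replace $z$ by $z+\tau\,n_\mu(z)$.
3. If $\nu\mu\le\epsilon(1-\epsilon_c)$, return $x$. Otherwise replace $\mu$ by $\theta\mu$ and go to step 2.

An iteration is one Newton step. The default step length is the damped one, $\tau=1/(1+\delta_\mu(z))$. As in [4], we also allow any rule that stays in $D$ and guarantees a constant decrease of $f_\mu$.

The pseudocode in [4] places the stopping test before the centering, and so omits the centering for the last value of $\mu$. The accuracy argument in [4, Section 4.2] assumes that this centering is done, and we have included it. The loop as printed performs an initial segment of the steps above, so our iteration bound covers it too. For $\epsilon\le1$, running that loop with $\theta\epsilon$ in place of $\epsilon$ gives exactly the scheme above.

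### 3.2 The barrier along a line

The barrier is
$$F(z)=-\sum_{i=1}^m\sum_{j=1}^n\log\big[\,y_{ij}\;t_i\;(G_{ij}+v_{ij})\,(G_{ij}-v_{ij})\,\big].\tag{3}$$
It is a sum of $\nu$ terms $-\log u$, where each *slack* $u$ is smooth, positive and concave on $D$. It tends to $+\infty$ at every boundary point of $D$, since there all slacks stay bounded and at least one tends to zero.

Fix $z\in D$ and $h\ne0$. Let $\varphi(s)=F(z+sh)$ on the open interval $I=\{s:z+sh\in D\}$. Primes denote derivatives in $s$. The facts in this subsection are all known [9, 10, 11].

**Concavity of the slacks.** Suppose $z+h\in D$ and $0\le s<1$. Each slack satisfies $0<u(1)\le u(s)+(1-s)u'(s)$, so that $-u'(s)/u(s)\le1/(1-s)$. Summing gives
$$\varphi'(s)\le\frac{\nu}{1-s}\qquad(z+h\in D,\ \ 0\le s<1).\tag{4}$$

**Self-concordance.** On $I$ we have
$$\varphi''>0,\qquad|\varphi'''|\le2(\varphi'')^{3/2}.\tag{5}$$
This is the result of Nesterov [10] that is quoted in [4]. For completeness we verify it by the usual compatibility calculation (cf. [11, Chapter 5] and [6]).

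Fix $i,j$, drop the indices, and put $a=y'/y$, $b=t'/t$ and $\gamma=(2-\alpha)a+(1+\alpha)b$. Since $a'=-a^2$ and $b'=-b^2$,
$$G'=(\alpha a+(1-\alpha)b)\,G,\qquad G''=-\alpha(1-\alpha)(a-b)^2G,\qquad G'''=-\gamma\,G''.$$
For each of the two slacks $u=G\pm v$, put $e=u'/u$ and $q=-G''/u\ge0$. Then
$$(-\log u)''=e^2+q,\qquad(-\log u)'''=-2e^3-q(3e+\gamma).$$
The term $-\log y-\log t$ has second derivative $a^2+b^2$ and third derivative $-2a^3-2b^3$.

Now let $i,j$ vary. Let $A$ be the Euclidean norm of the vector of all the $a$'s and $b$'s, let $E$ be that of all the $e$'s, and let $Q$ be the sum of all the $q$'s. Then $\varphi''=A^2+E^2+Q$, $|e|\le E$ and $|\gamma|\le3A$. With $\rho=\sqrt{\varphi''}$ and $S=A+E$, we get
$$|\varphi'''|\le2A^3+2E^3+3QS=S(3\rho^2-S^2)=2\rho^3-(S-\rho)^2(S+2\rho)\le2\rho^3.$$
If $\varphi''$ vanished, then $A=0$ would force the $y$-part of $h$ to be zero, and $E=0$ would then force the $x$-part to be zero. This proves (5).

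**Integrated form.** Let $r=\|h\|_z=\varphi''(0)^{1/2}$. By (5), the function $(\varphi'')^{-1/2}$ is 1-Lipschitz, so at $s\ge0$ it lies between $1/r-s$ and $1/r+s$. Integrating the resulting bounds on $\varphi''$ gives, for $s\in I$,
$$\varphi'(s)\ge\varphi'(0)+\frac{sr^2}{1+sr}\qquad(s\ge0),\tag{6}$$
$$\varphi'(s)\le\varphi'(0)+\frac{sr^2}{1-sr}\qquad(0\le s<1/r).\tag{7}$$
Moreover $[0,1/r)\subseteq I$. Otherwise (7) would keep $\varphi$ bounded above as $z+sh$ approaches the boundary of $D$.

## 4 Proof of the complexity bound

### 4.1 Estimating the decrease in a Newton step

Suppose $\delta=\delta_\mu(z)>\epsilon_c$ and take $h=n_\mu(z)$. Then $r=\delta$ and $\nabla f_\mu(z)^Th=-\delta^2$. The damped step length $\tau=1/(1+\delta)$ is less than $1/r$, so $z+\tau h\in D$. For $0\le s\le\tau$ we have $1-s\delta\ge\tau$, and (7) gives
$$\frac{d}{ds}f_\mu(z+sh)=-\delta^2+\varphi'(s)-\varphi'(0)\le-\delta^2\Big(1-\frac s\tau\Big).$$
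Integrating over $[0,\tau]$, we obtain the classical constant decrease
$$f_\mu(z)-f_\mu(z+\tau h)\ge\frac{\delta^2}{2(1+\delta)}\ge\frac{\epsilon_c^2}{2(1+\epsilon_c)}.\tag{8}$$

### 4.2 Estimating the optimality gap

We show that, for all $z\in D$ and $\mu>0$,
$$\delta_\mu(z)\le\epsilon_c\quad\Longrightarrow\quad\frac{\ell(z)-g^*}{\mu}\le\frac{\nu}{1-\epsilon_c}.\tag{9}$$
Take any $w\in D\setminus\{z\}$ and put $h=w-z$. The Cauchy–Schwarz inequality in the local norm gives $|\nabla f_\mu(z)^Th|\le\delta_\mu(z)\,r$. Hence
$$\frac{\ell(z)-\ell(w)}{\mu}=\varphi'(0)-\nabla f_\mu(z)^Th\le\varphi'(0)+\epsilon_cr.$$
If $r\le1/(1-\epsilon_c)$, then (4) at $s=0$ and $\nu\ge1$ give
$$\varphi'(0)+\epsilon_cr\le\nu+\frac{\epsilon_c}{1-\epsilon_c}\le\frac\nu{1-\epsilon_c}.$$
Otherwise $r>1+\epsilon_cr$, and (6) and (4) at $s=\epsilon_c$ give
$$\varphi'(0)+\epsilon_cr\le\varphi'(0)+\frac{\epsilon_cr^2}{1+\epsilon_cr}\le\varphi'(\epsilon_c)\le\frac\nu{1-\epsilon_c}.$$
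By (2) we may let $\ell(w)$ tend to $g^*$, which proves (9).

### 4.3 Estimating the total number of iterations

We need two crude bounds on $f_1=\ell+F$. At the starting point, $y_{ij}=1$, $t_i=n$, $G_{ij}\ge1$ and $|v_{ij}|\le\frac12$. Thus $z^{(0)}\in D$, each bracket in (3) is at least $\frac34$, and
$$f_1(z^{(0)})\le nm+nm\log\tfrac43\le\nu.\tag{10}$$
At any $z\in D$ we have $y_{ij}\le t_i$ and $G_{ij}\le t_i$, so each bracket in (3) is at most $t_i^4$. Let $\bar c=(c_1\cdots c_m)^{1/m}$. The inequality $\log\xi\le\xi-1$ with $\xi=c_it_i/(4n)$ yields
$$f_1(z)\ge\sum_{i=1}^m\big(c_it_i-4n\log t_i\big)\ge\sum_{i=1}^m4n\Big(1-\log\frac{4n}{c_i}\Big)=\nu-\nu\log\frac{4n}{\bar c}.\tag{11}$$

The theorem of Chares and Glineur now follows, with explicit constants.

**Theorem 4.1.** *Let $p_i\in[1,\infty)$, $B_i\in[0,1]^n$ and $c_i\in[c_{\min},1]$ for $i=1,\dots,m$, where $c_{\min}>0$. Let $\epsilon>0$ and $\theta,\epsilon_c\in(0,1)$. Run the method of Section 3.1 with steps that stay in $D$ and decrease $f_\mu$ by at least $\sigma>0$; the damped step does so with $\sigma=\epsilon_c^2/(2+2\epsilon_c)$. Then the method returns a point $x$ with $g(x)<g^*+\epsilon$ after*
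$$K=\max\left\{0,\left\lceil\frac{1}{\log(1/\theta)}\,\log\frac{4nm}{\epsilon(1-\epsilon_c)}\right\rceil\right\}$$
*updates of $\mu$ and at most*
$$\frac{4nm}{\sigma}\left(\log\frac{4n}{\bar c}+\frac{(1-\theta)K}{\theta(1-\epsilon_c)}\right)\tag{12}$$
*Newton steps. In particular, for fixed $\theta,\epsilon_c,\sigma$ and for $\epsilon\le\frac12$, it solves problem (1) in*
$$\mathcal O\left(nm\,\log\frac{nm}{\epsilon\,c_{\min}}\right)$$
*iterations.*

*Proof.* The claim about the damped step is (8). The number $K$ is the least integer $k\ge0$ with $\nu\theta^k\le\epsilon(1-\epsilon_c)$, so at most $K$ updates occur. We follow the potential
$$\Phi(z,\mu)=\frac{\ell(z)-g^*}{\mu}+F(z)$$
through the run.

A Newton step lowers $\Phi$ by at least $\sigma$, because $\Phi(\cdot,\mu)$ and $f_\mu$ differ by a constant. An update of $\mu$ takes place only when $\delta_\mu(z)\le\epsilon_c$. By (9), it raises $\Phi$ by
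$$\Big(\frac1\theta-1\Big)\frac{\ell(z)-g^*}{\mu}\le\frac{(1-\theta)\,\nu}{\theta(1-\epsilon_c)}.$$
Initially $\Phi=f_1(z^{(0)})-g^*$. At all times $\Phi\ge f_1(z)-g^*$, since $\mu\le1$ and $\ell(z)\ge g^*$. So if the method has reached $z$ after $N$ Newton steps, (10) and (11) give
$$\sigma N\le f_1(z^{(0)})-f_1(z)+\frac{(1-\theta)\,\nu K}{\theta(1-\epsilon_c)}\le\nu\log\frac{4n}{\bar c}+\frac{(1-\theta)\,\nu K}{\theta(1-\epsilon_c)}.$$
Hence the method stops, and the number of Newton steps is at most (12).

On termination, $\delta_\mu(z)\le\epsilon_c$ and $\nu\mu\le\epsilon(1-\epsilon_c)$. By (2) and (9), $g(x)<\ell(z)\le g^*+\epsilon$.

Finally, $\bar c\ge c_{\min}$. For $\epsilon\le\frac12$ we have $\log\frac{nm}{\epsilon c_{\min}}\ge\log2$, so both $\log(4n/\bar c)$ and $K$ are $\mathcal O\big(\log\frac{nm}{\epsilon c_{\min}}\big)$. $\square$

## 5 Concluding remarks

Beyond the basic properties of the barrier, the iteration bound of [4] needs only the decrease (8), the gap estimate (9) and the elementary bounds (10) and (11). We did not have to show that $f_\mu$ has a minimizer, to measure the distance to it, or to bound any single inner loop. The optimal value $g^*$ appears in the potential but is never used by the algorithm.

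The argument also gives slightly more than the original statement. It allows every centering tolerance $\epsilon_c<1$, and (12) depends on the geometric mean of the weights instead of the smallest one.

The counting argument is not specific to location problems. Sections 4.1 and 4.2 apply to any barrier that satisfies (4) and (5) with $\nu\ge1$. For a linear objective that is bounded below on the domain of such a barrier, the only remaining task is to bound $f_1(z^{(0)})-\inf f_1$.

## References

[1] S. Boyd and L. Vandenberghe. *Convex Optimization.* Cambridge University Press, 2004.

[2] J. Brimberg, R. Love, and N. Mladenović. Extension of the Weiszfeld procedure to a single facility minisum location model with mixed $\ell_p$ norms. *Mathematical Methods of Operations Research*, 70(2):269–283, 2009.

[3] R. Chares. *Cones and Interior-Point Algorithms for Structured Convex Optimization involving Powers and Exponentials.* Ph.D. thesis, Université catholique de Louvain, 2009.

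[4] R. Chares and F. Glineur. An interior-point method for the single-facility location problem with mixed norms using a conic formulation. CORE Discussion Paper 2007/71, 2007. Published in *Mathematical Methods of Operations Research*, 68(3):383–405, 2008. Our references are to the discussion paper.

[5] A. De Marchi, Y. Malitsky, and A. B. Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834, 2026.

[6] D. den Hertog, F. Jarre, C. Roos, and T. Terlaky. A sufficient condition for self-concordance, with application to some classes of structured convex programming problems. *Mathematical Programming*, 69:75–88, 1995.

[7] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[8] S. Nash and A. Sofer. On the complexity of a practical interior-point method. *SIAM Journal on Optimization*, 8(3):833–849, 1998.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.

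[10] Y. Nesterov. Towards nonsymmetric conic optimization. CORE Discussion Paper 2006/28, 2006.

[11] Y. Nesterov and A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia, 1994.

[12] J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization.* SIAM, Philadelphia, 2001.

[13] S. Roy and L. Xiao. On self-concordant barriers for generalized power cones. Microsoft Research Technical Report MSR-TR-2018-3, 2018.

[14] E. Weiszfeld. Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. *Tôhoku Mathematical Journal*, 43:355–386, 1937.

[15] G. Xue and Y. Ye. An efficient algorithm for minimizing a sum of $p$-norms. *SIAM Journal on Optimization*, 10(2):551–579, 2000.

[16] R.-J. Zhang, W. Fu, and Y.-H. Dai. The optimal barrier parameter of the three-dimensional power cone. arXiv:2611.06404, 2026.
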